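# The Price of Unknown Exposure in Learning from Implicit Feedback: A Sharp Polynomial-Time Threshold under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well preferences can be recovered from clicks when the missing data are not uniform. The preferences are the signs of an $n\times m$ score matrix of bounded max-norm. All but a vanishing fraction of the $S$ positives have margin $\gamma$, and each of these is clicked with an unknown probability in $[\rho,\Lambda\rho]$. The other positives may be clicked less often. A missed positive costs $\alpha$ and a false one costs 1.

For fixed $\alpha,\Lambda,\varepsilon$, minimizing a capped cost-sensitive loss gives cost $\varepsilon S$ once $\rho S$ is of order $(n+m)/\gamma^2$. At the same order, a polynomial-time re-weighted algorithm with a log-det regularizer gives cost $(\Lambda-1+\varepsilon)S$. Our main result is a matching lower bound. It assumes subexponential hardness of learning with errors (LWE) with binary secrets, and it concerns square matrices with a margin $\gamma=n^{-o(1)}$. In that setting no polynomial-time algorithm improves on $\min\{\alpha(1-\Lambda\rho),\Lambda-1\}\,S$. Consequently, from $n^{1+o(1)}$ clicks up to $n^2/\log n$ clicks, the best worst-case F1 score in polynomial time tends to exactly $2/(1+\Lambda)$, while the capped loss reaches 1.

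## 1 Introduction

A recommender system usually sees clicks and no dislikes. A missing entry may be an item that the user rejects, or a liked item that was never shown. Matrix decomposition methods therefore treat missing entries as negatives of small weight [2]. Hsieh, Natarajan and Dhillon [3] proved recovery bounds for this approach when the positives are sampled uniformly. In practice the exposure of users to items is uneven and unknown.

Yang, Zhao, Liu and Gao [1] identified uniform weighting and outliers as the two main weaknesses of these methods. They proposed a cost-sensitive hinge loss, capped it, added a log-det penalty, and minimized the result by iterative re-weighting. Their error bounds still concern uniform sampling, and their iteration is only shown to decrease an upper bound on the objective. Two questions remain. Does the capped objective overcome unknown exposure? If it does, can an efficient algorithm do the same?

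The closest answers concern a single halfspace under Massart noise, where each label is flipped with an unknown probability of at most $\eta$. Error $\eta+\varepsilon$ is achievable in polynomial time [6, 7, 8, 9]. This is optimal for statistical query algorithms [10, 11], and error $\Omega(\eta)$ is unavoidable under LWE [12]. These lower bounds do not carry over to recommendation, because they tailor the distribution of examples to one target halfspace. In a matrix all users share one population of items, and if they also shared one halfspace, counting the clicks on each item would solve the problem. The LWE bound of [14] has a fixed distribution of examples, but it uses adversarial labels and rules out only a small advantage. The known hardness of matrix completion [5] concerns adversarial sampling patterns and low-rank outputs.

In this work we answer both questions. Let $\Lambda$ bound the ratio between the largest and the smallest exposure. Suppose that the scores have bounded max-norm and that almost all positives have margin $\gamma$ (Definition 1).

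- The global minimizer of a capped cost-sensitive loss has vanishing cost for every fixed $\Lambda$ (Theorem 1).
- A polynomial-time algorithm has cost about $(\Lambda-1)S$ from the same order of clicks, however costly a miss is (Theorem 2).
- Under subexponential LWE, at a margin $n^{-o(1)}$, no polynomial-time algorithm does better, except through the trivial option of recommending nothing new (Theorem 3). This holds even if the scores have rank $n^{o(1)}$, a constant fraction of the positives is observed, and the output is an arbitrary matrix.

To our knowledge this is the first sharp computational threshold for recovery from implicit feedback under arbitrary exposure. The hard instances have exactly uniform exposure outside a vanishing fraction of the entries, so they also rule out efficient tolerance of that many outliers.

We use several earlier ideas. Weighting by the inverse score comes from [7, 8, 9], and the log-det regularizer for online matrix prediction is due to Christiano [15]. Representing a periodic pattern near the origin by a polynomial is used in [10, 12, 13], and varying the period so that the pattern disappears far away is used in [10, 12]. The new step is to vary the period separately in every entry while one set of item vectors serves all users. This gives a matrix instance with one-sided noise, a margin, and the exact constant.

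## 2 Algorithm

There are $n$ users and $m$ items. The max-norm $\|X\|_{\max}$ is the least $R$ such that $X_{ij}=\langle u_i,v_j\rangle$ with $\|u_i\|\|v_j\|\le R$ for all $i,j$. It bounds every entry and is submultiplicative under entrywise products. It also gives $\|X\|_*\le\sqrt{nm}\,\|X\|_{\max}$.

A score matrix $M$ defines the preferences $Y_{ij}=I(M_{ij}>0)$, and $S=\sum_{ij}Y_{ij}$. We call a positive *strong* if $M_{ij}\ge\gamma$, and *weak* otherwise.

**Definition 1.** Let $0<\gamma\le1$, $\beta\ge 0$, $\Lambda\ge1$ and $0<\rho\le1/\Lambda$. A pair of matrices $(M,P)$ is *admissible* if:

a) $\|M\|_{\max}\le1$, and at most $\beta S$ positives are weak;

b) $0\le P_{ij}\le\Lambda\rho\,Y_{ij}$ for all $i,j$;

c) $P_{ij}\ge\rho$ for every strong positive.

The learner sees the parameters and a click matrix $A$ with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$. It outputs a 0-1 matrix $\hat Y$. With FN and FP denoting the numbers of false negatives and false positives, the weighted cost of [1] is, up to normalization,

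$$
\mathrm{cost}_\alpha(\hat Y)=\alpha\,\mathrm{FN}+\mathrm{FP}=\sum_{ij}\hat Y_{ij}-S+(1+\alpha)\sum_{Y_{ij}=1}(1-\hat Y_{ij}).\tag{2.1}
$$

We write $\lambda_{ij}=P_{ij}/\rho$.

### 2.1 Robust Capped Loss

Let $\phi(x)=\min\{1,\max\{0,x/\gamma\}\}$. Both $\phi$ and $1-\phi$ are capped hinge losses. We use the following version of the objective of [1]:

$$
\min_{\|X\|_{\max}\le1}\ \mathcal L(X),\qquad \mathcal L(X)=\sum_{ij}\phi(X_{ij})+\frac{1+\alpha}{\rho}\sum_{ij}A_{ij}\bigl(1-\phi(X_{ij})\bigr).\tag{2.2}
$$

Its analysis rests on a standard bound for the max-norm [4].

**Lemma 2.1.** *If $\psi$ is $L$-Lipschitz, then*

$$
\mathbb E\sup_{\|X\|_{\max}\le R}\sum_{ij}(P_{ij}-A_{ij})\psi(X_{ij})\le5LR\sqrt{(n+m)\Lambda\rho S}.
$$

*Proof.* By symmetrization and contraction, the left side is at most $2L\,\mathbb E\sup_X\sum\epsilon_{ij}A_{ij}X_{ij}$, with independent random signs $\epsilon_{ij}$. By Grothendieck's inequality, this supremum is at most $1.8R$ times the maximum of $\sum\epsilon_{ij}A_{ij}u_iv_j$ over sign vectors $u,v$. Given $A$, each of these $2^{n+m}$ sums is subgaussian with variance proxy $\sum A_{ij}$. Their expected maximum is at most $(2\ln2\,(n+m)\sum A_{ij})^{1/2}$. Finally, $\mathbb E\sum A_{ij}\le\Lambda\rho S$. ∎

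**Theorem 1.** *Let $(M,P)$ be admissible with $\rho S\ge25(1+\alpha)^2\Lambda(n+m)/(\varepsilon\gamma)^2$. Let $\hat X$ solve (2.2) to within $\zeta S$, and set $\hat Y_{ij}=1$ with probability $\phi(\hat X_{ij})$. Then*

$$
\mathbb E\,\mathrm{cost}_\alpha(\hat Y)\le\bigl(\varepsilon+\zeta+2(1+\alpha)\Lambda\beta\bigr)S.
$$

*Proof.* Let $\bar{\mathcal L}$ be $\mathcal L$ with $P$ in place of $A$. Since $\lambda_{ij}\ge1$ on strong positives, (2.1) gives

$$
\mathbb E\,\mathrm{cost}_\alpha(\hat Y)\le\mathbb E\bar{\mathcal L}(\hat X)-S+(1+\alpha)\beta S.
$$

Lemma 2.1 with $\psi=1-\phi$ gives $\mathbb E\sup(\bar{\mathcal L}-\mathcal L)\le\varepsilon S$. Hence $\mathbb E\bar{\mathcal L}(\hat X)\le\bar{\mathcal L}(M)+(\varepsilon+\zeta)S$. In $\bar{\mathcal L}(M)$ the first sum is at most $S$, and only weak positives contribute to the second. Thus $\bar{\mathcal L}(M)\le S+(1+\alpha)\Lambda\beta S$. ∎

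### 2.2 An Efficient Optimization

Problem (2.2) is not convex. The algorithm below solves only convex problems. Put

$$
\mathcal K=\{Z\in\mathbb R^{(n+m)\times(n+m)}:\ Z\succeq0,\ Z_{kk}\le1\text{ for all }k\},\qquad r(Z)=\log\det(I+Z),
$$

with the natural logarithm. This is the log-det function of [1], although here it is maximized. List the entries of the U-I matrix in any fixed order $t=1,\dots,nm$. If entry $t$ is $(i,j)$, write $A_t=A_{ij}$, $M_t=M_{ij}$ and $Z[t]=Z_{i,n+j}$.

> **Algorithm 1** Re-weighted cost-sensitive prediction
>
> 1. **Input:** $A,\gamma,\rho,\Lambda,\alpha,\varepsilon$.
> 2. **Initialize:** $K=\max\{\alpha,\Lambda\}$ and $\eta=\varepsilon\rho\gamma^2/(8K)$.
> 3. **For** $t=1,\dots,nm$:
>    - Let $Z_t$ maximize $F_t(Z)=r(Z)+\eta\sum_{s<t}G_sZ[s]$ over $\mathcal K$, and put $x_t=Z_t[t]$.
>    - If $x_t>\gamma/2$, set $\hat Y_t=1$ and $G_t=(A_t/\rho-1)/x_t$.
>    - Otherwise, set $\hat Y_t=0$ and $G_t=2\alpha A_t/(\rho\gamma)$.
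> 4. **Output:** $\hat Y$.

The next lemma is a form of the regret bound in [15].

**Lemma 2.2.** *If $\|M\|_{\max}\le1$, then*

$$
\sum_t\bigl[G_t(M_t-x_t)-2\eta G_t^2\bigr]\le\frac{(n+m)\ln2}{\eta}.
$$

*Proof.* Let $Z\in\mathcal K$, $B=I+Z$, and let $H$ be symmetric. The second derivative of $r$ at $Z$ in direction $H$ is $-\|B^{-1/2}HB^{-1/2}\|_F^2$. Also

$$
|H_{kl}|\le\sqrt{B_{kk}B_{ll}}\,\|B^{-1/2}HB^{-1/2}\|_F\le2\|B^{-1/2}HB^{-1/2}\|_F .
$$

Optimality of $Z_t$ therefore gives $F_t(Z)\le F_t(Z_t)-(Z[t]-x_t)^2/8$ on $\mathcal K$. It follows that

$$
\max F_{t+1}\le\max F_t+\eta G_tx_t+\max_{d\in\mathbb R}\,(\eta G_td-d^2/8)=\max F_t+\eta G_tx_t+2\eta^2G_t^2.
$$

Hadamard's inequality gives $\max F_1\le(n+m)\ln2$. Write $M_{ij}=\langle u_i,v_j\rangle$ with vectors of length at most 1. Their Gram matrix lies in $\mathcal K$ and has $r\ge0$, so $\max F_{nm+1}\ge\eta\sum_tG_tM_t$. Summing over $t$ proves the claim. ∎

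### 2.3 Theoretical Analysis

**Theorem 2.** *Let $(M,P)$ be admissible, $0<\varepsilon\le1/2$ and $\rho S\ge6K(n+m)/(\varepsilon\gamma)^2$. Algorithm 1 runs in polynomial time, and*

$$
\mathbb E\,\mathrm{cost}_\alpha(\hat Y)\le\frac{\Lambda-1+3\varepsilon+3K\Lambda\beta}{1-\varepsilon}\,S.
$$

*Proof.* Fix $t$ and condition on $A_1,\dots,A_{t-1}$. This determines $x=x_t$, the prediction $\hat Y_t$ and its cost $c_t$, and leaves the law of $A_t$ unchanged. Put $\lambda=\lambda_t$, and let $D_t$ be the conditional mean of $G_t(M_t-x)-2\eta G_t^2$. Since $A_t/\rho$ has mean $\lambda$ and second moment $\lambda/\rho$,

$$
D_t\ge\begin{cases}(\lambda-1)(M_t/x-1)-\varepsilon(\lambda+\rho)/K,& x>\gamma/2,\\[2pt] 2\alpha\lambda(M_t-x)/\gamma-\varepsilon\alpha\lambda,& x\le\gamma/2.\end{cases}\tag{2.3}
$$

There are three cases.

a) The entry is negative, so $\lambda=0$ and $M_t\le0$. If $x>\gamma/2$, then $c_t=1$ and $D_t\ge1-\varepsilon$. Otherwise $c_t=0$ and $D_t\ge0$.

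b) The entry is a strong positive, so $1\le\lambda\le\Lambda$. If $x>\gamma/2$, then $c_t=0$ and $D_t\ge-(\lambda-1)-2\varepsilon$, because $(\lambda-1)M_t/x\ge0$. Otherwise $c_t=\alpha$ and $M_t-x\ge\gamma/2$, so $D_t\ge(1-\varepsilon)\alpha$.

c) The entry is a weak positive. If $x>\gamma/2$, then $c_t=0$ and $|M_t/x-1|\le1$, so $D_t\ge-3\Lambda$. Otherwise $c_t=\alpha$ and $M_t-x\ge-\gamma/2$, so $D_t\ge-2\alpha\Lambda$.

Thus $(1-\varepsilon)c_t-D_t$ is at most $0$, $\Lambda-1+2\varepsilon$ and $3K\Lambda$ in the three cases. By Lemma 2.2 and the assumption on $\rho S$, we have $\sum_t\mathbb ED_t\le0.93\,\varepsilon S$. Summing gives the bound.

It suffices to compute each $x_t$ to within $\varepsilon\rho\gamma/(100Knm)$. Indeed $|G_t|\le2K/(\rho\gamma)$, so such errors add at most $\varepsilon/50$ to the right side of Lemma 2.2. The ellipsoid method attains this accuracy in polynomial time. ∎

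**Remark:** The right side of (2.3) is affine in $\lambda$, with slope at most $5K/\gamma$ in absolute value. So if outliers change the click probabilities by $\nu\rho S$ in total, the numerator in Theorem 2 grows by at most $5K\nu/\gamma$.

### 2.4 Analysis for Large Margins

With exponentially many clicks in $\gamma^{-1/2}$, the term $\Lambda-1$ can be removed. This follows from the one-sided approximation method of Kanade and Thaler [16], and it shows that a lower bound needs a small margin. Let $T_k$ be the Chebyshev polynomial of degree $k$. Its coefficients have absolute sum at most $3^k$.

**Lemma 2.3.** *Let $(M,P)$ be admissible, $\gamma\le1/2$ and $0<\varepsilon\le1/2$. Put $k=\lceil\gamma^{-1/2}\ln(2/\varepsilon)\rceil$ and $R=22^{2k}$. If $\rho S\ge25(1+\alpha)^2\Lambda R^2(n+m)/\varepsilon^2$, then a convex program gives expected cost at most $2(1+\alpha)\Lambda(\varepsilon+\beta)S$.*

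*Proof.* Minimize $\sum(X_{ij})_++\frac{1+\alpha}{\rho}\sum A_{ij}(1-X_{ij})_+$ over $\|X\|_{\max}\le R$. Predict 1 with probability $\hat X_{ij}$ clipped to $[0,1]$.

Put $u(y)=(1+\gamma-2y)/(1-\gamma)$ and $M'_{ij}=1-T_k(u(M_{ij}))^2/T_k(u(0))^2$. The matrix $u(M)$ has max-norm at most 7, so $\|M'\|_{\max}\le1+21^{2k}\le R$. We have $M'\le0$ on negatives and $0\le M'\le1$ on positives. Since $T_k(u(0))\ge e^{2k\sqrt\gamma}/2$, we also have $M'\ge1-\varepsilon$ on strong positives. The expected objective at $M'$ is therefore at most $S+(1+\alpha)\Lambda(\varepsilon+\beta)S$. Now repeat the proof of Theorem 1 with $M'$ in place of $M$, using Lemma 2.1 with $L=1$. ∎

## 3 Hardness Results

We now show that the term $\Lambda-1$ in Theorem 2 cannot be improved in polynomial time. We state the assumption, build the instance, and then compare the bounds. In this section $m=n$, and $\log$ has base 2.

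### 3.1 Settings

An LWE sample [17] with secret $s\in\{0,1\}^N$ is a pair $(a,\langle a,s\rangle+e\bmod q)$. Here $a$ is uniform in $\mathbb Z_q^N$ and $e$ is drawn from a noise law $\chi$.

**Assumption 1.** There are $\kappa\in(1/2,1)$, a polynomially bounded modulus $q(N)\ge N^2$, and laws $\chi_N$ on the integers of $[-q/\sqrt N,\,q/\sqrt N]$ with the following property. For all large $N$, no circuit of size $2^{N^\kappa}$ distinguishes independent LWE samples with a common uniform secret from uniform samples with advantage greater than $2^{-N^\kappa}$.

A standard choice is $q=N^3$ and a rounded Gaussian of standard deviation $q/N$, truncated at $q/\sqrt N$. Ordinary LWE reduces to the binary-secret problem with a logarithmic loss in the dimension [18, 19]. The best known attacks take time $2^{N^{1-o(1)}}$ [20].

**Theorem 3.** *Suppose that Assumption 1 holds. Fix $\Lambda>1$ and $\theta\in(1/(2\kappa),1)$, and put $\gamma=2^{-(\log n)^\theta}$. There is $c>0$ such that, with $\beta=(\log n)^{-c}$, every sequence $\rho(n)\in(0,1/\Lambda]$ has a random pair $(M,P)$ with the following properties.*

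*a) With probability $1-o(1)$, the pair is admissible, $\operatorname{rank}M\le1/\gamma$, and $S=(1/\Lambda+o(1))n^2$. Moreover, $P_{ij}=\Lambda\rho Y_{ij}$ for all but $\beta S$ entries.*

*b) For every fixed $\alpha>0$ and every randomized polynomial-time algorithm, with probability $1-o(1)$,*

$$
\mathrm{cost}_\alpha(\hat Y)\ge\bigl(\min\{\alpha(1-\Lambda\rho),\ \Lambda-1\}-o(1)\bigr)S.
$$

The two terms in b) are the costs of the trivial outputs $\hat Y=A$ and $\hat Y\equiv1$ on this instance. Sections 3.2 to 3.4 prove the theorem, with $n$ large throughout.

### 3.2 The Clicks

Choose $\kappa'\in(1/(2\theta),\kappa)$ and $c>0$ with $1/2+5c\le\theta\kappa'$. Then $\kappa'>1/2$ and $c<1/10$. Set

$$
N=\lceil(\log n)^{1/\kappa'}\rceil,\quad \tau=N^{-c},\quad \delta=\frac{\tau^2}{\sqrt N},\quad W_0=\frac{\sqrt N}{\tau},\quad W=\frac{\sqrt N}{\tau^3},\quad \ell=\frac1\Lambda+3\tau.
$$

Note that $\sqrt N=o(\log n)$, and that every polynomial in $n$ is $2^{o(N^\kappa)}$.

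Give user $i$ a uniform vector $s_i\in\{0,1\}^N$. Give item $j$ a uniform vector $x_j$ in the cube $\mathcal Q=[-1/2,1/2)^N$. Put $h_{ij}=\langle s_i,x_j\rangle$. For each entry, draw a stretch $\omega_{ij}$ uniformly from $[1-\delta,1]$ and a noise value $e_{ij}\sim\chi$. All these choices are independent. With the floor taken coordinatewise, define

$$
b_{ij}=\bigl\langle\lfloor q\,\omega_{ij}x_j\rfloor,\ s_i\bigr\rangle+e_{ij}\bmod q,\qquad B_{ij}=I(0\le b_{ij}<\ell q).\tag{3.1}
$$

The click matrix $A$ keeps each 1 of $B$ independently with probability $\sigma=\Lambda\rho$. Given the user and item vectors, the entries of $A$ are independent. Their means are

$$
P_{ij}=\sigma p_{ij},\qquad p_{ij}=\Pr(B_{ij}=1\mid s_i,x_j).
$$

**Lemma 3.1.** *Let $B^0$ have independent $\mathrm{Bernoulli}(\pi)$ entries, where $\pi=\lceil\ell q\rceil/q$. Circuits of size polynomial in $n$ distinguish $B$ from $B^0$ with advantage at most $1/n$.*

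*Proof.* Let hybrid $t$ take its first $t$ rows from $B$ and the others from $B^0$. If the claim fails for infinitely many $n$, then for each of them some hybrids $t-1$ and $t$ are distinguished with advantage more than $1/n^2$. We use this to attack LWE.

For each column $j$, first draw $\omega_{tj}$. Take a challenge sample $(a,b)$, draw $v$ uniformly from $[0,1)^N$, and let $z\in\mathcal Q$ be congruent to $(a+v)/q$ modulo 1. Then $z$ is uniform on $\mathcal Q$, and $\lfloor qz\rfloor\equiv a\pmod q$. Repeat with new samples until $z\in\omega_{tj}\mathcal Q$. Then set

$$
x_j=z/\omega_{tj},\qquad b_{tj}=b.
$$

The vector $x_j$ is uniform on $\mathcal Q$ and independent of $\omega_{tj}$. Acceptance depends only on $a$, $v$ and $\omega_{tj}$.

If the challenge is LWE, row $t$ therefore follows (3.1), with $s_t$ equal to the secret. If the challenge is uniform, row $t$ has independent $\mathrm{Bernoulli}(\pi)$ entries and is independent of all the $x_j$. We generate the earlier rows from the $x_j$ with secrets of our own, and the later rows independently. The result is hybrid $t$ in the first case and hybrid $t-1$ in the second.

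Each trial succeeds with probability at least $(1-\delta)^N\ge e^{-2\tau^2\sqrt N}\ge1/n$. So $n^2$ trials per column suffice, except with probability $ne^{-n}$. Working with $O(N)$ bits of precision changes the probabilities by at most $\mathrm{poly}(n)2^{-N}$. We obtain a circuit of size $\mathrm{poly}(n)$ with advantage at least $1/(2n^2)$, contrary to Assumption 1. ∎

The click probability is nearly periodic in $h_{ij}$ near the origin and nearly flat far from it. Define

$$
U=\bigcup_k\,(k+2\tau,\ k+\ell-2\tau),\qquad V=\bigcup_k\,(k+\ell+2\tau,\ k+1-2\tau),
$$

where $k$ ranges over the integers with $[k,k+1]\subseteq[-W_0,W_0]$.

**Lemma 3.2.** *If $h_{ij}\in U$, then $p_{ij}=1$. If $h_{ij}\in V$, then $p_{ij}=0$. If $|h_{ij}|\ge W$, then $p_{ij}\ge1/\Lambda$.*

*Proof.* Drop the indices. By (3.1), $b/q\equiv\omega h+\xi\pmod1$, where always $|\xi|\le N/q+N^{-1/2}\le\tau$.

If $|h|\le W_0$, then $|\omega h-h|\le\delta W_0=\tau$. So $b/q$ is within $2\tau$ of $h$ modulo 1, which proves the first two claims.

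If $|h|\ge W$, then $\omega h$ is uniform on an interval of length at least $\delta W=1/\tau$. Full periods cover at least a fraction $1-\tau$ of this interval. Hence $\omega h\bmod1$ lies in $[\tau,\ell-\tau)$ with probability at least $(1-\tau)(\ell-2\tau)\ge\ell-3\tau=1/\Lambda$. On that event $B=1$. ∎

### 3.3 The Scores

By Lemma 3.2, every entry with $|h_{ij}|\ge W$ may be declared a strong positive. The scores thus need to follow the periodic pattern for only $O(W)$ periods, which a polynomial of degree about $\sqrt N$ can do.

Let $U^\circ$ and $V^\circ$ be the points of $U$ and $V$ at distance at least $\tau$ from their complements. We use two classical facts [21].

- By Jackson's theorem, an $L$-Lipschitz function on $[-R,R]$ is within $O(LR/d)$ of a polynomial of degree at most $d$.
- A polynomial of degree at most $d$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|y|)^d$ for $|y|\ge1$.

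**Lemma 3.3.** *There is a polynomial $Q$ of degree $d=O(\sqrt N/\tau^4)$ such that:*

*a) $Q(h)\le0$ implies $h\in V$;*

*b) $Q(h)\ge1$ implies $h\in U$ or $|h|\ge W$;*

*c) $Q\ge1$ on $U^\circ$, and $Q\le0$ on $V^\circ$;*

*d) the matrix $(Q(h_{ij}))$ has max-norm and rank at most $(N+1)^d$.*

*Proof.* Define

$$
f(h)=\frac12+\frac32\min\Bigl\{1,\frac{\operatorname{dist}(h,U^c)}{\tau}\Bigr\}-\frac32\min\Bigl\{1,\frac{\operatorname{dist}(h,V^c)}{\tau}\Bigr\}.
$$

This function is $O(1/\tau)$-Lipschitz and takes values in $[-1,2]$. It equals $2$ on $U^\circ$, equals $-1$ on $V^\circ$, and equals $1/2$ outside $U\cup V$. By Jackson's theorem, some polynomial $Q_0$ of degree at most $d$ is within $1/8$ of $f$ on $[-3W,3W]$, where $d=O(W/\tau)$ is even and at least 8. Put

$$
Q(h)=Q_0(h)+\tfrac18(h/W)^d.
$$

On $[-W,W]$ we have $|Q-f|\le1/4$. For $W\le|h|\le3W$ we have $Q\ge Q_0\ge3/8$. For $y=h/(3W)$ with $|y|\ge1$,

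$$
Q(h)\ge\tfrac18(3|y|)^d-3(2|y|)^d>0,
$$

because $(3/2)^8>24$. So $Q>0$ outside $[-W,W]$.

If $Q(h)\le0$, then $|h|\le W$ and $f(h)\le1/4$, which proves a). If $Q(h)\ge1$ and $|h|<W$, then $f(h)\ge3/4$, which proves b). Part c) follows from $|Q-f|\le1/4$.

As a polynomial in $y$, $Q_0$ is bounded by 3 on $[-1,1]$, so its Chebyshev coefficients are at most 6 in absolute value. The monomial coefficients of $Q$ in $y$ therefore have absolute sum at most $10\cdot3^d$. The matrix $(h_{ij}/(3W))$ has max-norm at most $N/(6W)\le\sqrt N$ and rank at most $N$. Taking entrywise powers, $(Q(h_{ij}))$ has max-norm at most $10\,(3\sqrt N)^d\le(N+1)^d$ and rank at most $\sum_{t\le d}N^t\le(N+1)^d$. ∎

### 3.4 Proof of Theorem 3

Set $M_{ij}=\gamma Q(h_{ij})$. We have

$$
d\log(N+1)=O(N^{1/2+4c}\log N)\le(\log n)^\theta.
$$

So Lemma 3.3 d) gives $\|M\|_{\max}\le1$ and $\operatorname{rank}M\le1/\gamma$. By Lemmas 3.2 and 3.3, every negative has $P_{ij}=0$, and every strong positive has $P_{ij}\ge\sigma/\Lambda=\rho$. Also $P_{ij}\le\Lambda\rho$ everywhere.

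Call an entry *regular* if $h_{ij}\in U^\circ\cup V^\circ$. A regular entry is not weak, and it satisfies $B_{ij}=Y_{ij}$ and $P_{ij}=\sigma Y_{ij}$.

We next count the regular entries. With probability at least $1-n2^{-N}$, all $s_i$ are nonzero. Condition on such vectors. Then each $h_{ij}\bmod1$ is uniform, and Hoeffding's inequality gives

$$
\Pr(|h_{ij}|>W_0-1)\le2e^{-1/(2\tau^2)}\le\tau.
$$

Each period used in $U$ and $V$ contains irregular points of total length $12\tau$. So an entry is irregular with probability at most $13\tau$, and it lies in $U^\circ$ with probability $1/\Lambda+O(\tau)$.

The columns are conditionally independent, so Hoeffding's inequality applies to averages over them. With probability $1-o(1)$, at most $14\tau n^2$ entries are irregular and $S=(1/\Lambda+O(\tau))n^2$. Since $\tau\le(\log n)^{-c/\kappa'}$ and $\kappa'<1$, we have $14\tau n^2\le\beta S$. This proves a).

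For b), consider the following test on a 0-1 matrix $B'$. Keep each 1 with probability $\sigma$ to obtain $A'$, and run the algorithm on $A'$. Compute the cost of its output *with $B'$ as the truth*. Accept if that cost is at least

$$
\Gamma=\min\{\alpha\pi(1-\sigma),\ 1-\pi\}\,n^2-2\max\{1,\alpha\}\,n^{3/2}.
$$

This test has polynomial size.

Suppose that $B'=B^0$. With probability $1-o(1)$, at least $(1-\pi\sigma)n^2-n^{3/2}$ entries of $A'$ are zero. Given $A'$ and the output, the values of $B^0$ at these entries are independent Bernoulli variables with mean

$$
\pi'=\frac{\pi(1-\sigma)}{1-\pi\sigma}.
$$

Whatever is predicted, each such entry has expected cost at least $\min\{\alpha\pi',1-\pi'\}$. Multiplying this by $1-\pi\sigma$ gives the minimum in $\Gamma$. By Hoeffding's inequality, the test accepts with probability $1-o(1)$.

By Lemma 3.1, the test also accepts $B$ with probability $1-o(1)$. In that case $A'$ is the click matrix of our instance. Since $B$ and $Y$ agree on regular entries, with probability $1-o(1)$,

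$$
\mathrm{cost}_\alpha(\hat Y)\ge\Gamma-14\max\{1,\alpha\}\tau n^2.
$$

Substituting $\pi=1/\Lambda+o(1)$ and $n^2=(\Lambda+o(1))S$ proves b). ∎

### 3.5 Comparison Results

The three theorems determine the achievable cost, and also the score $\mathrm{F1}=2\,\mathrm{TP}/(S+\mathrm{TP}+\mathrm{FP})$, where $\mathrm{TP}=S-\mathrm{FN}$.

**Theorem 4.** *Suppose that Assumption 1 holds. Fix $\Lambda>1$ and $\alpha>0$, and take $\gamma,\beta$ as in Theorem 3. Let $\gamma^{-4}/n\le\rho=o(1)$. Over the admissible $n\times n$ instances with $\rho S\ge n/\gamma^3$, the best worst-case expected performance has the limits in Table 1.*

Table 1: Optimal performance as $n\to\infty$

| Algorithms | $\mathrm{cost}_\alpha/S$ | F1 |
|---|---|---|
| No time limit | $0$ | $1$ |
| Polynomial time | $\min\{\alpha,\Lambda-1\}$ | $2/(1+\Lambda)$ |

*Proof.* Take $\varepsilon=\gamma^{1/4}$. Then the sample conditions of Theorems 1 and 2 hold for large $n$. Theorem 1 gives the first row, since $\mathrm{F1}\ge1-\mathrm{cost}_1/S$.

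Algorithm 1 has cost $(\Lambda-1+o(1))S$, and the zero matrix has cost $\alpha S$. The instance of Theorem 3 belongs to the stated class with probability $1-o(1)$, and it gives the matching lower bound.

For F1, run Algorithm 1 with miss cost $\beta^{-1/2}$. Theorem 2 still applies, and gives $\mathbb E\,\mathrm{FN}=o(S)$ and $\mathbb E\,\mathrm{FP}\le(\Lambda-1+o(1))S$. We have

$$
\mathrm{F1}\ge\frac{2S}{2S+\mathrm{FP}}-\frac{\mathrm{FN}}S,
$$

so Jensen's inequality gives $\mathbb E\,\mathrm{F1}\ge2/(1+\Lambda)-o(1)$.

Conversely, Theorem 3 with $\alpha=\Lambda-1$ gives $\mathrm{FP}\ge(\Lambda-1)\mathrm{TP}-o(S)$ with probability $1-o(1)$. Since $\mathrm{TP}\le S$, this implies $\mathrm{F1}\le2/(1+\Lambda)+o(1)$. ∎

We draw three consequences, all under the assumptions of Theorem 3.

1) *The capped objective cannot be minimized efficiently.* In the setting of Theorem 4, Theorems 1 and 3 show that no polynomial-time algorithm solves (2.2) to within $\zeta S$ for a fixed $\zeta<\min\{\alpha,\Lambda-1\}$.

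2) *Dense data do not help.* If $\alpha(1-\Lambda\rho)\ge\Lambda-1$, Theorems 2 and 3 match even for constant $\rho$. For example, let $\alpha=1$ and let the strong positives be clicked with probabilities between $0.4$ and $0.5$. The best polynomial-time guarantee is then $(1/4+o(1))S$ errors.

3) *A vanishing fraction of outliers is enough.* The hard instance is uniform sampling at rate $\sigma$, followed by the deletion of some clicks within a set of at most $\beta S$ entries. Without these deletions, Theorem 2 with $\Lambda=1$ gives cost $o(S)$ whenever $\sigma\ge\gamma^{-4}/n$. With them, no polynomial-time algorithm improves on the two trivial outputs by more than $o(S)$.

## 4 Conclusion

We determined what unknown exposure costs in learning from implicit feedback. Under Definition 1 and with enough clicks, a capped cost-sensitive loss removes its effect. Under subexponential LWE and at the margin of Theorem 3, efficient algorithms must pay $\Lambda-1$ false recommendations per true positive or give up the unclicked positives. A re-weighted algorithm attains this price.

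The lower bound has two restrictions besides its assumption. First, it uses a vanishing but nonzero fraction of weak positives. They are not the source of hardness by themselves, since Theorem 2 tolerates them when $\Lambda=1$, but we have not proved the bound for $\beta=0$. Second, it needs a margin $2^{-(\log n)^\theta}$ with $\theta>1/(2\kappa)$. Lemma 2.3 shows that the threshold disappears, at $n^{1+o(1)}$ clicks, for margins $(\log n)^{-a}$ with fixed $a<2$. The margins in between remain open.
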